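# Learning Real Latent Variables in Arbitrary Causal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a checkable condition under which a fitted latent class variable must be part of the system that generated the data. Suppose the data come from any directed acyclic graph with generic mechanisms, and that they follow an identified latent class model whose parameters satisfy a rank condition we call rigidity. We prove that the class variable is then the joint state of a set of vertices of the graph, and that this set d-separates the indicators. Five suitable groups of indicators guarantee rigidity, while fit and identifiability alone do not give the conclusion. The graph may contain discrete and continuous variables, nonlinear dependencies, edges from recorded to hidden variables, and unknown selection bias. We derive an anytime procedure that finds hidden variables and their joint distribution. It is sound for every graph, and it recovers hierarchies and latents that have no pure indicators.

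**Keywords:** latent class models, causal discovery, tetrad constraints, tensor decomposition

## 1. What we will show

An investigator finds that her measurements are independent given an unrecorded variable with a few values, and that the parameters of this model are unique. Has she discovered a variable, or only a convenient way to write a distribution?

Identifiability theorems do not settle the question. They assume that the truth belongs to a class of measurement models and distinguish the members of that class. Silva, Scheines, Glymour and Spirtes (2006) obtained a different kind of guarantee. Each latent returned by their BuildPureClusters algorithm corresponds to a vertex of the true graph, even if that graph is nothing like a pure measurement model. Their argument needs linear equations and finds one factor per cluster. Their open problems include discrete variables, nonlinear dependencies, and constraints of higher rank.

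We prove a guarantee of this kind for finite-valued latents, without restricting the graph or the form of the mechanisms.

- **Rigid, identified latent class models are real** (Theorem 5). Their classes are exactly the joint states of a set of vertices that separates the indicators.
- **A nonparametric tetrad theorem** (Theorem 6). Without selection, if nine contingency tables formed from four sets of variables have the same prime rank, one vertex separates the four sets.
- **Discovery without structural assumptions** (Theorems 8 and 9). Certified variables can be split into parts and used as indicators of deeper ones. Everything obtained this way is present, with the same joint distribution, in every generic network that explains the data.

The variables we certify are finite-valued. All other variables, recorded or hidden, may be continuous.

## 2. Illustrative principles

Take three hidden binary variables joined by a complete DAG, and give each a recorded child with three values. The two-class model for three binary variables has seven parameters and is generically identified, so it fills an open part of the seven-dimensional simplex. Hence, on an open set of mechanisms, the recorded $3\times3\times3$ table follows a two-class model exactly.

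This model is identified, and it explains 26 free probabilities with 13 parameters. Yet no vertex of the graph separates the three children. The class variable is an artifact, and no fine tuning was needed to produce it.

More indicators remove this possibility. A latent class model writes the observed distribution as a sum of products. If one mechanism moves along a line, the observed distribution also moves along a line, so the second derivatives of the products sum to zero. Each second derivative alters at most two factors of its product at a time. When the classes differ in enough factors, these derivatives cannot cancel.

Each product must then be affine in each mechanism, which confines each mechanism to one of its factors. This divides the graph into regions, one per indicator. A counting argument shows that, for some class, the boundary between the regions has no more states than the model has classes.

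## 3. Related work

For linear models, the Tetrad Representation Theorem (Spirtes et al., 2000) and trek separation (Sullivant et al., 2010) explain vanishing minors graphically. Lemma 21 and Theorem 14 of Silva et al. (2006) use the former to certify single latents. Dong et al. (2024) recover groups of latents under pure-children conditions. Dai et al. (2026) avoid structural assumptions in linear non-Gaussian models.

Outside linear models, the closest precursor is Danks and Glymour (2001), who give a tetrad theorem, with proof sketches, for networks in which every variable is binary. Ying et al. (2025) derive a nonparametric tetrad constraint as a testable consequence of a latent common cause. We argue in the other direction, from constraints to vertices.

Kruskal (1977) and Allman et al. (2009) give conditions for uniqueness of latent class parameters. Kivva et al. (2021), Lee and Gu (2025) and Zhang et al. (2026) identify discrete latent graphs within classes of measurement models. Within those classes they can need fewer indicators than we do. Our conclusions hold against arbitrary competing graphs.

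Chen et al. (2024) state that tensor rank equals the smallest number of states of a d-separating set, assuming that every conditional probability table has linearly independent columns. Their search assumes three pure children per latent. Section 2 shows that this equality needs some hypothesis. Theorem 5 supplies one that concerns only the fitted model.

Ogburn et al. (2020) show that independence given a fitted factor does not in general justify conclusions about true confounders. To our knowledge, no earlier theorem identifies a fitted class variable with vertices of an unrestricted nonparametric network.

## 4. Notation, assumptions and definitions

Let $G$ be a finite DAG on $V=O\cup L\cup R$, a disjoint union of recorded, latent and selection vertices. Vertex $v$ carries a variable $X_v$ in a standard Borel space $\mathcal X_v$ with at least two points. We call a set $S$ of vertices *finite-valued* if $\mathcal X_S=\prod_{v\in S}\mathcal X_v$ is finite.

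Selection vertices are binary, and $R$ may be empty. We observe the law of $X_O$ given that every selection vertex equals 1, an event written $X_R=1$. Except in A1, A2 and the table $P^*$ of Lemma 12, laws are conditional on this event.

For each $v$, fix a refining sequence of finite partitions of $\mathcal X_v$ into nonempty Borel sets that generates its σ-algebra. If $\mathcal X_v$ is finite, use singletons throughout. A *cell* is a product of members of these partitions. We assume:

**A1 (Markov).** Each $X_v$ is drawn from a kernel $p_v(\cdot\mid X_{\mathrm{pa}(v)})$, called its *mechanism*.

**A2 (Algebraic faithfulness).** If a polynomial with rational coefficients in finitely many cell probabilities vanishes for the true mechanisms, then it vanishes for all mechanisms on $G$.

A2 extends the usual assumption that tetrad and rank constraints are not accidental. It gives every cell positive probability. For finite state spaces it fails only on a Lebesgue null set.

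In general A2 fails only on a meager set in the uniform total variation metric on mechanisms. There are countably many polynomials, and each is continuous in this metric. One that is nonzero at mechanisms $q$ is nonzero at $(1-t)p+tq$ for all but finitely many $t$, so its zero set is nowhere dense. Boeken et al. (2024) use this interpolation for ordinary faithfulness.

A *view* is a subset of $V\setminus R$. Views may overlap and may contain latent vertices.

**Definition 1 (Separation)** *A set $S\subseteq V\setminus R$ separates views $A_1,\dots,A_m$ if no connected component meets two of the views after $S\cup R$ is deleted from the moral graph of the ancestors of $A_1\cup\dots\cup A_m\cup S\cup R$.*

Every vertex counts as its own ancestor. The condition says that $S\cup R$ d-separates each $A_i\setminus S$ from the other views outside $S$. It implies that the views are mutually independent given $X_S$ (Lauritzen et al., 1990).

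**Definition 2 (Latent class model)** *An $r$-class model for $m\ge2$ views is an expression*

$$\operatorname{Law}(X_{A_1},\dots,X_{A_m})=\sum_{h=1}^r\pi_h\,\mu_1^h\otimes\dots\otimes\mu_m^h,$$

*where $\pi_h>0$ and the $\mu_i^h$ are probability measures. Its class variable $H$ is the random index $h$. The model is identified if, up to the order of classes, it is the only such expression with at most $r$ terms. View $i$ is complete if $\mu_i^1,\dots,\mu_i^r$ are linearly independent, and discriminating if they are distinct.*

For a nonzero product $T=u_1\otimes\dots\otimes u_m$ in $M_1\otimes\dots\otimes M_m$, let $E(T)$ be the span of all products obtained by replacing at most two of its factors. This is the second osculating space of the Segre variety at $T$.

**Definition 3 (Rigidity)** *Nonzero products $T_1,\dots,T_r$ are rigid if the sum $E(T_1)+\dots+E(T_r)$ is direct. A latent class model is rigid if its terms are rigid with $M_i=\operatorname{span}\{\mu_i^1,\dots,\mu_i^r\}$.*

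Rigidity is a rank condition on the fitted parameters. With "one" in place of "two," it becomes the familiar Jacobian condition for local identifiability.

**Lemma 4** *A model with five views, of which three are complete and the other two are discriminating, is rigid and identified.*

Individual views need not be complete. Point masses at binary words of length $m$ and pairwise Hamming distance at least five are rigid. A greedy choice gives at least $2^m/\sum_{j\le4}\binom mj$ such words. Rigidity is a Zariski open condition, so almost every $r$-class model on $\log_2r+O(\log\log r)$ binary items is rigid.

## 5. Conditions under which a latent variable is real

Our main result is the following.

**Theorem 5 (Latent Class Representation Theorem)** *Assume A1 and A2, and suppose that $A_1,\dots,A_m$ have a rigid $r$-class model.*

1. *Some set $S$ with $|\mathcal X_S|\le r$ separates the views.*
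2. *If the model is also identified, then $|\mathcal X_S|=r$ and, after the classes are renamed,*

$$(H,X_{A_1},\dots,X_{A_m})\ \overset d=\ (X_S,X_{A_1},\dots,X_{A_m}).$$

We do not assume that $G$ has any finite-valued vertex. That is part of the conclusion when $r>1$. Since every finite-valued separator gives a latent class model, the least number of classes equals the least number of states of a separator whenever a smallest model is rigid.

A positive Markov random field on finite state spaces can be represented by giving each clique a selection child. So a generic undirected network also cannot imitate a rigid, identified model without containing its class variable.

For a prime number of classes, four views suffice and the hypothesis can be stated in terms of matrix ranks. Let $\operatorname{rk}(A,B)$ be the supremum of the ranks of the contingency tables of $X_A$ against $X_B$ formed from cells.

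**Theorem 6** *Assume A1, A2 and $R=\emptyset$. Let $r$ be prime, and suppose that*

$$\operatorname{rk}(A_i,A_j)=\operatorname{rk}(A_i\cup A_j,\ A_k\cup A_l)=r\quad\text{whenever }\{i,j,k,l\}=\{1,2,3,4\}.$$

*Then a single vertex with $r$ states separates the four views. It is an ancestor of at least three of them.*

The example of Section 2 shows that three views do not suffice.

## 6. Learning the structure among the hidden variables

Theorem 5 may return several vertices merged into one variable. The next lemma lets us take them apart. For a finite-valued set $S\subseteq V\setminus R$ and a view $A$, let $S_A$ consist of those $u\in S$ that belong to $A$ or are d-connected to $A\setminus S$ given $(S\setminus\{u\})\cup R$.

**Lemma 7** *Under A1 and A2, the laws of $X_A$ given $X_S=s$ and given $X_S=s'$ are equal if and only if $s$ and $s'$ agree on $S_A$.*

The procedure in Table 1 maintains a list of variables and their joint law.

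> **Algorithm BuildLatents**
>
> Input: the observed law. Start with the list of recorded variables. Apply the following steps in any order, and stop at any time.
>
> 1. *Introduce.* Choose sublists that together cover the list. If they have a rigid, identified latent class model, append its class variable.
> 2. *Extract.* Choose a finite-valued $H$ and a sublist $Y$. Append the function of $H$ that merges values giving the same conditional law of $Y$.
> 3. *Intersect.* Choose two finite-valued variables. Append the finest variable that is almost surely a function of each.
> 4. *Discard.* Remove any variable.

Table 1: An anytime procedure for finding hidden variables.

**Theorem 8 (Soundness)** *Assume A1 and A2. At every stage of every run, each listed variable $Y$ can be assigned a block $B(Y)\subseteq V\setminus R$ so that:*

1. *each recorded variable is assigned its own vertex;*
2. *the list has the same joint law as $(X_{B(Y)})_Y$, up to renaming the values of appended variables;*
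3. *two finite-valued variables have disjoint blocks exactly when Intersect returns a constant;*
4. *among finite-valued variables with disjoint blocks, conditional independence is equivalent to d-separation of the blocks, with $R$ added to the conditioning set.*

A listed variable with a prime number of values is a single vertex. Part 4 therefore provides a correct oracle for the FCI algorithm (Spirtes et al., 2000) on such variables.

The following conditions describe a large amount of structure that the procedure finds. If they fail, its output may be less informative, but it remains correct.

**Theorem 9 (Recovery)** *Assume A1 and A2. Let $L_1,\dots,L_t$ be disjoint finite-valued sets of latent vertices, and put $K_j=O\cup L_1\cup\dots\cup L_{j-1}$. Suppose that for each $j$, with $S=L_j$:*

1. *$K_j$ has a partition into five views separated by $S$;*
2. *for each of three of these views, there are vertex-disjoint directed paths from all vertices of $S$ into the view, which avoid $R$ and contain no vertex with fewer states than their starting vertex;*
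3. *each of the other two views $A$ satisfies $S_A=S$;*
4. *for distinct $u,w\in S$, some $y\in K_j$ has $u\in S_{\{y\}}$ and $w\notin S_{\{y\}}$.*

*Then some run returns the individual variables of $O\cup L_1\cup\dots\cup L_t$ with their joint law.*

Condition 4 is a version of the subset condition used by Kivva et al. (2021). For an example, number $k\ge3$ binary latents cyclically, and give each consecutive pair five recorded children with no other neighbors. No indicator is pure. The latents may be related in any way, including through further continuous hidden variables. The conditions hold with one child of each pair in each view.

**Corollary 10** *Under the conditions of Theorem 9, every network that satisfies A1 and A2 and has the same observed law contains the recovered variables. They are the joint states of disjoint sets of its latent vertices, and they have the same joint law with $X_O$.*

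*If in addition $L=L_1\cup\dots\cup L_t$, $R=\emptyset$ and $O$ is finite-valued, an exhaustive search over runs determines the Markov equivalence class of $G$.*

## 7. Conclusion

A rank condition on a fitted latent class model can certify that its class variable belongs to the causal system. Structural assumptions then govern how much can be discovered, and are no longer needed for the discoveries to be correct.

Our results concern population distributions. We do not claim that BuildLatents is efficient or that it finds every identifiable feature. Three questions remain open:

- Does Theorem 6 extend to composite $r$, with a set in place of a vertex?
- What holds for restricted mechanisms, such as noisy-OR gates, which can violate A2?
- Which regularity conditions give a corresponding theorem for a continuous latent trait?

## Appendix A. Proofs

We use the following known facts.

- *Uniqueness.* A sum of $r$ three-way products, with linearly independent factors in each position, has no other decomposition into $r$ products (Kruskal, 1977).
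- *Completeness of d-separation.* Each d-connection is a conditional dependence for some mechanisms on the given state spaces (see Boeken et al., 2024, Lemma 2).
- *Walks.* Two vertices outside $Z$ are d-connected given $Z$ exactly when some walk between them has its colliders in $Z$ and its other vertices outside $Z$ (Shachter, 1998).
- *Algebraic geometry.* Projections of complex constructible sets defined over $\mathbb Q$ are constructible over $\mathbb Q$ (Chevalley's theorem). A dominant map of complex varieties onto an affine space has a holomorphic section on some nonempty open set (generic smoothness).

### A.1 Rigidity

**Lemma 11** *Rigid products remain rigid when each $M_i$ is enlarged to a finite-dimensional space $M_i'$.*

**Proof:** Suppose $\sum_hy_h=0$, with $y_h$ in the enlarged $E(T_h)$. If $\rho_i:M_i'\to M_i$ are projections, then $\bigotimes_i\rho_i$ sends $y_h$ into the original $E(T_h)$. By rigidity it sends each $y_h$ to zero. Every functional on $M_i'$ that is nonzero on $M_i$ factors through some such projection, and these functionals span the dual of $M_i'$. Hence $y_h=0$. □

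**Proof of Lemma 4:** Suppose $\sum_hy_h=0$ with $y_h\in E(T_h)$. Take the first three views to be complete. Let $y_h(a,b,c)\in M_4\otimes M_5$ be the coefficient of $\mu_1^a\otimes\mu_2^b\otimes\mu_3^c$ in $y_h$. This coefficient

- is zero if $h$ does not occur in $(a,b,c)$;
- is a multiple of $\mu_4^h\otimes\mu_5^h$ if $h$ occurs once;
- lies in $\mu_4^h\otimes M_5+M_4\otimes\mu_5^h$ if $h$ occurs twice.

Suppose $h$ occurs once, and let $k,l$ be the other two entries, possibly equal. Distinct probability measures are not proportional. So we can choose functionals $\phi,\psi$ with $\phi(\mu_4^k)=\psi(\mu_5^l)=0$ and $\phi(\mu_4^h)=\psi(\mu_5^h)=1$. Applying $\phi\otimes\psi$ to $\sum_gy_g(a,b,c)=0$ gives $y_h(a,b,c)=0$. At most one index occurs more than once, so its coefficient vanishes too. This proves rigidity.

Now take another model with at most $r$ classes. The law of any two complete views has rank $r$. So the other model has exactly $r$ classes, and its class laws in the first three views are bases of $M_1,M_2,M_3$. Uniqueness matches the weights and the class laws in these views. Applying the dual basis of $M_1$ to the full law matches the remaining factors. □

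### A.2 The representation theorem

A *labelled network* on $G$ gives each vertex a finite state space and a map $\kappa_v$ from it onto a set of $n_v\ge2$ labels. Selection vertices remain binary. Let $\Theta_v$ be the affine space of complex tables $p_v(a\mid y)$ whose columns sum to one, and put $\Theta=\prod_v\Theta_v$.

Let $M_i$ now be the complex space with one basis vector for each labelling of $A_i$. A configuration $x$ determines a basis vector $e_i(x)\in M_i$. For $\theta=(p_v)\in\Theta$, define

$$P(\theta)=\sum_{x:\,x_R=1}\ \prod_vp_v(x_v\mid x_{\mathrm{pa}(v)})\ e_1(x)\otimes\dots\otimes e_m(x).$$

This tensor is affine in each $p_v$ separately. We say that the network has a *rigid branch of length $r$* if, on some nonempty open $\Omega\subseteq\Theta$,

$$P(\theta)=T_1(\theta)+\dots+T_r(\theta),\tag{1}$$

where the $T_h$ are products with holomorphic factors and are rigid at every point of $\Omega$.

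**Lemma 12** *Under the hypotheses of Theorem 5, some labelled network on $G$ has a rigid branch of length $r$, with $n_v=|\mathcal X_v|$ when $\mathcal X_v$ is finite and $n_v>r$ otherwise.*

**Proof:** The spans of the class laws are finite-dimensional. So we can choose a level of the partitions at which passing to cell probabilities is injective on each span, and at which every infinite $\mathcal X_v$ has more than $r$ parts. These parts are the labels.

Let $P^*$ be the true table of probabilities that the views have given labels and $X_R=1$. By Lemma 11, $P^*$ belongs to the set $\mathcal D$ of sums of $r$ rigid complex products.

The dimension of $E(T)$ is the same for all nonzero products $T$. Rigidity is therefore a Zariski open condition on the factors, defined over $\mathbb Q$. By Chevalley's theorem there are rational polynomials with

$$P^*\in\{f_1=\dots=f_k=0,\ g\ne0\}\subseteq\mathcal D.$$

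Consider the labelled networks whose states are the parts at some finer level. Their stochastic tables can be realized on the original spaces, by choosing a representative point in each part. By A2, each $f_j(P(\theta))$ vanishes for all stochastic $\theta$, and hence identically.

These networks also approximate $P^*$. To see this, treat the vertices in reverse topological order. When $v$ is reached, its children already read it only through a finite partition, which we take to refine the labels. The probabilities that $p_v$ assigns to these parts are bounded measurable functions of the parents. Replace them by their conditional expectations given a fine cell of the parents. The law of the parents has not yet been changed, and martingale convergence makes the $L^1$ error arbitrarily small. The errors add over the finitely many vertices.

It follows that $g(P(\theta))$ is not identically zero in some such network. There $P(\theta)\in\mathcal D$ on a nonempty Zariski open set. The variety of pairs consisting of $\theta$ and the factors of a rigid decomposition of $P(\theta)$ thus dominates $\Theta$. A local holomorphic section gives (1). □

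**Lemma 13** *If a labelled network has a rigid branch of length $r$, then some $S$ with $\prod_{u\in S}n_u\le r$ separates the views.*

**Proof:** Let $W$ be the set of ancestors of $A_1\cup\dots\cup A_m\cup R$. Mechanisms outside $W$ do not affect $P$, so we fix them and work in the subgraph on $W$. We may take $\Omega$ to be a product of balls.

*Step 1: each term is affine in each mechanism.* Differentiate (1) twice along a line in one $\Theta_v$. This gives $\sum_hT_h''=0$. By the product rule $T_h''\in E(T_h)$, so rigidity gives $T_h''=0$.

Thus $T_h$ is a polynomial of degree at most one in each $p_v$, and it extends to all of $\Theta$. Equation (1) holds throughout $\Theta$. So do the vanishing $2\times2$ minors which express that $T_h$ is a product.

*Step 2: each term partitions the vertices.* Over the field of rational functions on $\Theta$, write $T_h=c\,F_1\otimes\dots\otimes F_m$, where each $F_i$ is a polynomial vector with coprime entries. No irreducible polynomial divides all entries of $F_1\otimes\dots\otimes F_m$. So $c$ is a polynomial, and we absorb it into $F_1$.

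The degree of $T_h$ in $p_v$ is the sum of the degrees of the $F_i$ in $p_v$. Hence $p_v$ occurs in at most one factor. We obtain a partition $W=W_1\cup\dots\cup W_m$, which may depend on $h$, such that

$$T_h(\theta)=F_1(\theta_{W_1})\otimes\dots\otimes F_m(\theta_{W_m}).\tag{2}$$

*Step 3: each term ignores impossible states.* Write $p_u=\delta_b$ for the mechanism that always outputs $b$. We claim that when $p_u=\delta_b$:

(a) for each child $v$ of $u$, $T_h$ does not depend on the columns $p_v(\cdot\mid y)$ with $y_u\ne b$;

(b) if $u\in A_j$, then $DT_h=T_h$, where $D$ projects the $j$th factor onto the labellings in which $u$ has label $\kappa_u(b)$;

(c) if $u\in R$ and $b=0$, then $T_h=0$.

All three statements hold for $P$. To transfer them, fix $\theta^0\in\Omega$. By (2), changing at most two mechanisms leaves $T_h$ in $E(T_h(\theta^0))$. So does changing one mechanism and then applying $D$.

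Hold all other mechanisms at $\theta^0$. Each statement for $P$ is then an equation $\sum_hy_h=0$ with $y_h\in E(T_h(\theta^0))$. In (a), $y_h$ is the difference of two values of $T_h$. In (b) it is $DT_h-T_h$, and in (c) it is $T_h$. Rigidity at $\theta^0$ gives $y_h=0$.

As $\theta^0$ varies, these are polynomial identities in the other mechanisms that hold on an open set. They therefore hold everywhere.

*Step 4: each term depends on every mechanism in $W$.* Suppose $T_h$ does not depend on $p_u$. Applying (a) with two different values of $b$ shows that it does not depend on the mechanism of any child of $u$.

Follow a directed path from $u$ to a vertex $w$ in a view or in $R$. Then $T_h$ does not depend on $p_w$. Now (b), applied with two different labels, or else (c), gives $T_h=0$. This is a contradiction.

*Step 5: each term fixes the labels on its boundary.* Define

$$S_h=\{u\in W\setminus R:\ \text{for some }i\ne j,\ u\in W_i\text{ and }u\text{ lies in }A_j\text{ or has a child in }W_j\}.$$

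For a configuration $x$, let $\theta_x=(\delta_{x_v})_v$. Put $C_h=\{x:T_h(\theta_x)\ne0\}$. We claim that

$$x,x'\in C_h,\quad u\in S_h\quad\Longrightarrow\quad\kappa_u(x_u)=\kappa_u(x'_u).\tag{3}$$

Take $i\ne j$ as in the definition of $S_h$. Hold the mechanisms outside $W_j$ at $\theta_x$, and let those in $W_j$ vary freely. Then $p_u=\delta_{x_u}$, and all factors of (2) other than $F_j$ are fixed and nonzero. So (a) and (b) become statements about the polynomial $F_j$ itself. The same is true with $x'$ in place of $x$.

Suppose $u$ has a child $v\in W_j$. Then $F_j$ depends neither on the columns of $p_v$ with $y_u\ne x_u$ nor on those with $y_u\ne x'_u$. If $x_u\ne x'_u$, it does not depend on $p_v$ at all, contrary to Step 4.

Suppose instead that $u\in A_j$. Then $F_j$ is supported on labellings in which $u$ has label $\kappa_u(x_u)$, and also on those in which it has label $\kappa_u(x'_u)$. Since $F_j\ne0$, the labels agree. This proves (3).

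*Step 6: some boundary is small.* For each $v\in W\setminus R$, choose one state with each label. Let $Q$ be the set of configurations that use only these states and have $x_R=1$.

For $x\in Q$, the tensor $P(\theta_x)$ is a basis vector, so it is nonzero. By (1), the sets $C_1,\dots,C_r$ cover $Q$. By (3), $C_h$ contains at most a fraction $1/\prod_{u\in S_h}n_u$ of $Q$. Therefore

$$\sum_{h=1}^r\frac1{\prod_{u\in S_h}n_u}\ge1.$$

Choose $h$ with $\prod_{u\in S_h}n_u\le r$, and put $S=S_h$.

*Step 7: the boundary separates.* If $v\in W_i$, then every parent of $v$ outside $S\cup R$ lies in $W_i$, by the definition of $S$. After $S\cup R$ is deleted, no edge of the moral graph of $W$ joins two different parts. The same definition gives $A_i\setminus S\subseteq W_i$. Since $S\subseteq W$, this is the moral graph of Definition 1, and $S$ separates the views. □

**Proof of Theorem 5:** Lemmas 12 and 13 give a separator $S$ with $\prod_{u\in S}n_u\le r$. A vertex with infinitely many states has $n_u>r$, so it is not in $S$. Thus $|\mathcal X_S|\le r$.

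Conditioning on $X_S$ gives a latent class model for the views with $|\mathcal X_S|$ classes. If the given model is identified, the two models coincide up to the order of classes. □

### A.3 The tetrad theorem

**Proof of Theorem 6:** Let $W$ be the set of ancestors of the four views. It is nonempty because $r>1$. We show by induction on $|W|$ that some vertex of $W$ with $r$ states separates the views. Choose $v\in W$ with no child in $W$. It belongs to at least one view.

*Case 1: $v$ belongs to just one view, say $A_1$.* Put $A_1'=(A_1\setminus\{v\})\cup\mathrm{pa}(v)$. For $\{j,k,l\}=\{2,3,4\}$, call the measures

$$\Pr(X_{A_1\cup A_j}\in C,\ X_{A_k\cup A_l}\in\cdot\,)$$

*rows*. The rows for events $C$ that concern only $A_j$ already span a space $Y$ of dimension $r$. They do not involve $p_v$. By A2 the rank is at most $r$ for every choice of $p_v$, so all rows lie in $Y$ for every such choice.

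Choose $p_v$ so that $v$ indicates whether its parents lie in a given cell. This shows that the true rows for all cells of $A_1'\cup A_j$ lie in $Y$. Hence $\operatorname{rk}(A_1'\cup A_j,A_k\cup A_l)\le r$.

Also $\operatorname{rk}(A_1',A_j)\ge r$, since $X_{A_1}$ is obtained from $X_{A_1'}$ by applying $p_v$ with independent noise. Enlarging sets cannot reduce a rank. So $A_1',A_2,A_3,A_4$ satisfy all the hypotheses, and their set of ancestors is $W\setminus\{v\}$.

By induction a vertex with $r$ states separates them. Restoring $v$ adds moral edges only within $A_1'\cup\{v\}$, so the same vertex separates the original views.

*Case 2: $v$ belongs to two views, say $A_1$ and $A_2$.* The tables for the splits $13|24$ and $14|23$ are block diagonal according to the parts of $\mathcal X_v$. Every block is nonzero, so $v$ has a finite number $d\ge2$ of states.

Permuting these states carries mechanisms on $G$ to mechanisms on $G$. By A2, the $d$ blocks of a split therefore have equal rank. Thus $d$ divides $r$, which forces $d=r$, and every block has rank one.

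Both splits are consequently independent given $X_v$. By A2 and completeness, both are d-separated by $v$. Every pair of views lies on opposite sides of one of these splits, so $v$ separates all four. This completes the induction.

Finally, each view is dependent on the separating vertex $w$, since otherwise its rank against another view would be one. So each view is joined to $w$ by a path without colliders. If $w$ is not an ancestor of the view, this path enters $w$ through a parent. The parents of $w$ are adjacent in the moral graph, so this can happen for at most one view. □

### A.4 The procedure

**Proof of Lemma 7:** All values of $X_S$ have positive probability. Changing one coordinate outside $S_A$ leaves the conditional law unchanged, by the Markov property. This proves one direction.

Conversely, let $s$ and $s'$ differ exactly on a set $D$ that meets $S_A$. If $D$ meets $A$, the laws differ. Otherwise, take a d-connecting walk from some $u\in D$ to $A\setminus S$ given $(S\setminus\{u\})\cup R$. Let $w$ be its last vertex in $D$. The rest of the walk d-connects $w$ to $A\setminus S$ given $(S\setminus D)\cup R$, in the graph with $D\setminus\{w\}$ deleted.

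By completeness, some mechanisms on that graph make the law of $X_A$ differ between two values of $w$, at some value of the conditioning variables. Rename states so that these values agree with $s$, $s'$ and $X_R=1$. Restore $D\setminus\{w\}$ as independent uniform variables that their children ignore.

The two conditional laws now differ on some cell. Their equality on that cell is a polynomial equation in cell probabilities. By A2 it also fails for the true mechanisms. □

**Proof of Theorem 8:** We prove parts 1 and 2 by induction on the run. They hold initially and are preserved by Discard.

A sublist is an injective recoding of $X_A$, where $A$ is the union of its blocks. Such recodings preserve latent class models, rigidity and identification. Theorem 5 allows overlapping views and latent vertices, so it supplies a block for the variable appended by Introduce. The sublists cover the list, so the entire joint law is correct.

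Lemma 7 supplies a block for Extract. For Intersect, values of $X_B$ and $X_{B'}$ occur together with positive probability exactly when they agree on $B\cap B'$. Their finest common function is therefore $X_{B\cap B'}$. This completes the induction and also proves part 3.

In part 4, d-separation implies independence by the Markov property. If the blocks are d-connected, completeness gives mechanisms with a dependence. After renaming states, it occurs at $X_R=1$. Independence among finite-valued variables is a set of polynomial equations, so by A2 it fails for the true mechanisms. □

**Proof of Theorem 9:** Suppose the list consists of the variables of $K_j$, and put $S=L_j$. By condition 1, conditioning on $X_S$ gives a latent class model for the five views.

Take a view from condition 2. Make the vertices of $S$ independent and uniform, copy their values along the paths, and set all selection vertices to 1. A sufficiently fine table of $X_S$ against this view then has rank $|\mathcal X_S|$. By A2 it has this rank for the true mechanisms, so the view is complete. The other two views are discriminating by condition 3 and Lemma 7.

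By Lemma 4, Introduce appends $X_S$. Extract then gives $X_{S_{\{y\}}}$ for each $y\in K_j$. For $u\in S$, condition 4 says that the intersection of $S$ with all the sets $S_{\{y\}}$ containing $u$ is $\{u\}$. So Intersect gives each $X_u$. Discarding the auxiliary variables leaves those of $K_j\cup L_j$, and induction on $j$ finishes the proof. □

**Proof of Corollary 10:** The run of Theorem 9 uses only the observed law. Theorem 8 therefore applies to it in every competing network. In $G$ every cell has positive probability, so no two of the returned variables share a nonconstant function. Their blocks in the competing network must then be disjoint. In particular, the blocks of the recovered latents avoid $O$.

For the last claim, Theorem 8 shows that only finitely many lists can be reached, up to order, repetition and renaming of values. An exhaustive search therefore halts. Among these lists, choose a longest one whose variables are nonconstant and have disjoint blocks, which can be checked by part 3 of Theorem 8.

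By Theorem 9 this list has $|V|$ members, so its blocks are the individual vertices. Part 4 of Theorem 8 gives all d-separations of $G$, and hence its Markov equivalence class. □
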